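# Weak Dependence Costs No More Than Repetition: Optimal Generalization Bounds for Learning from β-Mixing Documents

Claude

*Autonomous unpublished manuscript*

## Abstract

Structured predictors are often trained on $m$ independent documents, each made of $J$ dependent sentences. Existing margin bounds for such data divide the sample size by a block length, which loses a polynomial factor under algebraic mixing. In this paper we determine the exact cost of $\beta$-mixing. For every bounded function class and every sequence of mixing coefficients, the worst-case expected uniform deviation equals, up to universal constants, the Rademacher complexity of a sample whose examples are merely repeated. In particular, every worst-case Rademacher bound of order $\sqrt{D/n}$ holds at the full sample size $n=mJ$ once the coefficients are summable. We obtain the same improvement for stability bounds, which do not depend on the number of labels. Finally, we determine the minimax rate of agnostic learning from $\beta$-mixing data for every VC class, with no logarithmic gap.

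## 1 Introduction

In structured output prediction (SOP), training examples are rarely independent. A tagger is trained on consecutive sentences of documents, and a segmentation model on consecutive frames of videos. Mustafa, Lei, Ledent and Kloft (2021) model such data as $m$ independent documents, each a $\beta$-mixing sequence of $J$ examples. The effective sample size should lie between $m$ and $N=mJ$. The question is where.

Their answer uses the independent blocks method of Yu (1994), which replaces $N$ by $N/a$ for a block length $a$. Suppose the mixing coefficients decay like $t^{-2}$. For a single document, their bound is then of order $N^{-1/3}$ up to logarithms. For $m\ge J^2$ it is of order $m^{-1/2}$, which one sentence per document already achieves. Their label-free stability bounds are proved only for independent examples.

In this paper we find the correct answer, for all bounded loss classes at once. Our contributions are the following.

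1. We characterize uniform convergence under $\beta$-mixing up to universal constants. The worst dependence is plain repetition, in which a fraction $\beta(t)$ of the sample lies in runs of more than $t$ identical examples. The result needs no entropy condition, no bracketing and no decay rate.

2. We deduce complexity-based and stability-based bounds for SOP. The block length is replaced by the sum of the mixing coefficients. In the example above, both bounds decay like $(mJ)^{-1/2}$, the first up to logarithms.

3. We prove matching lower bounds for all learning algorithms. For a class of VC dimension $D$, this gives the minimax excess risk for all $m$, $J$, $D$ and $\beta$.

Section 2 reviews earlier work and Section 3 fixes the setting. Section 4 states the generalization bounds, Section 5 the minimax rates, and Section 6 concludes. Proofs are in the supplementary material.

## 2 Related Work

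We begin with SOP. Cortes et al. (2016) gave Rademacher bounds for general factor graphs. Mustafa et al. (2021) reduced their dependence on the number of labels to a logarithm and introduced the document model. Ciliberto et al. (2019) exploited weak dependence between the parts of an output, with a fourth-root rate.

We next turn to learning from $\beta$-mixing data. The Rademacher and stability bounds of Mohri and Rostamizadeh (2008, 2010) and the online-to-batch bounds of Agarwal and Duchi (2013) all use one block length or delay. For VC classes and coefficients $t^{-\gamma}$, Hanneke and Yang (2019) record the rate $N^{-\gamma/(2\gamma+3)}$ of Karandikar and Vidyasagar (2002), and ask for minimax lower bounds. For the square loss, Ziemann et al. (2024) and Tu et al. (2024) avoid the loss of sample size under additional distributional assumptions.

The closest results come from empirical process theory. Summable coefficients give a uniform central limit theorem under a bracketing condition (Doukhan et al., 1995) or a uniform entropy integral condition (Rio, 1998). Deb and Mukherjee (2024) obtain rates under bracketing conditions, also for slow mixing. These conditions do not cover dimension-free margin classes, whose entropy estimates concern empirical covers and have a divergent integral. We know of no earlier characterization that holds for every class.

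Several of our tools have known sources. Rio (2017) applies the maximal coupling of Goldstein (1979) to empirical processes. Multiscale decompositions of dependent sums appear in Peligrad and Utev (2005) and Merlevède et al. (2009). Processes that remain in one state for a long time are classical extremal examples (Doukhan et al., 1994). Lemma A.1 uses a splitting familiar from interpolation between $\ell_1$ and $\ell_2$ (Lorentz and Shimogaki, 1971; Montgomery-Smith, 1990).

## 3 Problem Formulation

We use the SOP model of Mustafa et al. (2021). A factor graph has a set $F$ of factors, each with $d$ label configurations. The score is $h^w(x,y)=\langle w,\Psi(x,y)\rangle$, where $\Psi(x,y)=\sum_{f\in F}\Psi_f(x,y_f)$. For a task loss $L\in[0,1]$ with $L(y,y)=0$, put
$$\bar L_\rho(x,y,w)=\max_{y'}\Big\{L(y',y)-\tfrac1\rho\big[h^w(x,y)-h^w(x,y')\big]\Big\},\qquad L_\rho=\min\{1,\bar L_\rho\}.$$
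Both losses dominate the task loss of the highest-scoring output. For $1<p\le2$, let $\mathcal G_{p,\Lambda,\rho}=\{L_\rho(\cdot,\cdot,w):\|w\|_p\le\Lambda\}$. We write $q=p/(p-1)$, $\Psi^*=\sup\|\Psi_f\|_q$ and $\kappa=\sup\|\Psi\|_2$.

For random elements $U,V$, let $b(U,V)$ be the total variation distance between their joint law and the product of their laws.

**Definition 1 (Mixing profile).** A *profile* is a sequence $1=\beta(0)\ge\beta(1)\ge\cdots$ with $\beta(t)=0$ for $t\ge J$. A finite random sequence $(z_s)$ *has profile $\beta$* if
$$b\big((z_i)_{i\le s},(z_i)_{i\ge s+t}\big)\le\beta(t)\qquad\text{for all }s,t\ge1.$$
A *$\beta$-corpus* $S$ consists of $m$ i.i.d. documents. Each is a stationary sequence of length $J$ with profile $\beta$.

The convention $\beta(J)=0$ is no restriction, since a document has no lag $J$. Read in order, the $N=mJ$ examples of a corpus again have profile $\beta$. The case $m=1$ is a single trajectory.

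For real $t\ge0$ set $\beta(t)=\beta(\lfloor t\rfloor)$, and define
$$B(\lambda)=\int_0^\lambda\beta(t)\,dt,\qquad \varepsilon_\beta(D)=\inf_{\lambda>0}\Big\{\frac{\lambda D}{N}+\frac{B(\lambda)}{\lambda}\Big\}\le2\sqrt{\frac{D\,B(J)}{N}}.\tag{1}$$
Thus $B(J)=\sum_t\beta(t)$.

Throughout, $\mathcal G$ is a uniformly bounded class of measurable functions, taken countable to avoid measurability questions. We write $R(g)=\mathbb Eg(z_1)$, $R_S(g)=\frac1N\sum_sg(z_s)$ and
$$\operatorname{Dev}(\mathcal G)=\sup_{g\in\mathcal G}|R(g)-R_S(g)|.$$
The $\sigma_i$ are independent uniform signs, and $C$ denotes universal constants.

## 4 Main Results

We give a complexity-based and a stability-based analysis. Both treat every time lag separately and charge it only its own mixing coefficient.

### 4.1 Complexity-based Generalization Bounds

**Definition 2 (Repetition complexity).** For a finite vector $u$ of nonnegative weights, let
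$$r(u)=\sup_{(z_i),(z_i')}\mathbb E\sup_{g\in\mathcal G}\Big|\sum_i\sigma_iu_i\big(g(z_i)-g(z_i')\big)\Big|.$$
A vector of positive integers is *admissible* if
$$\sum_{i:\,u_i>t}u_i\le N\beta(t)\qquad\text{for all }t\ge0.\tag{2}$$
The *repetition complexity* is $\mathfrak R_\beta(\mathcal G)=\frac1N\max\{r(u):u\text{ admissible}\}$.

One may read $u_i$ as the number of copies of the $i$-th example, all of which share one sign.

**Theorem 1.** *For every class $\mathcal G$, all $m,J$ and every profile $\beta$,*
$$\frac1{8e}\,\mathfrak R_\beta(\mathcal G)\ \le\ \sup_{\beta\text{-corpora}}\mathbb E\operatorname{Dev}(\mathcal G)\ \le\ C\,\mathfrak R_\beta(\mathcal G).$$
*More generally, every sequence of length at most $N$ with profile $\beta$, stationary or not, satisfies*
$$\mathbb E\sup_{g\in\mathcal G}\Big|\sum_s\big(g(z_s)-\mathbb Eg(z_s)\big)\Big|\le CN\,\mathfrak R_\beta(\mathcal G).\tag{3}$$

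The proof applies the document model recursively. A long document is coupled with independent shorter ones, these with still shorter ones, and so on down to single examples. The corrections made at each step have mean zero, so they largely cancel. The main difficulty is that corrections at different scales are dependent, and adding the scales by the triangle inequality would lose an unbounded factor. We replace the corrections by independent vectors through a comparison in the convex order, which loses nothing when iterated.

For the usual square-root bounds, the repetition complexity has an explicit estimate.

**Corollary 1.** *Let $\mathcal G$ be $[0,1]$-valued and $D\ge1$. Suppose that $\mathbb E\sup_g\frac1n\sum_{i\le n}\sigma_ig(z_i)\le\sqrt{D/n}$ for every sample of size $n\le N^2$. Then $\mathfrak R_\beta(\mathcal G)\le4\varepsilon_\beta(D)$.*

We next state a bound with high probability.

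**Theorem 2.** *Let $\mathcal G$ be $[0,1]$-valued, $a\in\{1,\dots,J\}$ and $\delta\in(0,1)$. For every $\beta$-corpus, with probability at least $1-\delta-N\beta(a)/a$,*
$$\operatorname{Dev}(\mathcal G)\le C\Big(\mathfrak R_\beta(\mathcal G)+\sqrt{\frac{B(a)\log(2/\delta)}{N}}+\frac{a\log(2/\delta)}{N}\Big).$$
*For $a=J$ the probability is at least $1-\delta$.*

Theorem 1 of Mustafa et al. (2021) bounds the Rademacher complexity of $\mathcal G_{p,\Lambda,\rho}$ on any $n$ examples by
$$\frac4n+\frac{144\sqrt{q-1}\,\Psi^*\Lambda|F|\,\tilde L_n}{\rho\sqrt n},\qquad \tilde L_n=\sqrt{\log\big(2nd|F|[8\Psi^*\Lambda n|F|/\rho+3]+1\big)}\,\log n.$$
Inserting this into Corollary 1 gives our first bound for SOP.

**Corollary 2.** *Let $D=1+(q-1)\big(\Psi^*\Lambda|F|\tilde L_{N^2}/\rho\big)^2$. Every $\beta$-corpus satisfies*
$$\mathbb E\operatorname{Dev}(\mathcal G_{p,\Lambda,\rho})\le C\varepsilon_\beta(D)\le C\sqrt{\frac{D\sum_t\beta(t)}{mJ}}.$$

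**Remark 1.** The leading term in Theorem 5 of Mustafa et al. (2021) is of order $\sqrt{aD/N}$. It requires $N\beta(a)/a\lesssim\delta$ unless $a$ is of order $J$. In expectation, the coupling of Berbee (1979) improves this to $\min_a\{\sqrt{aD/N}+\beta(a)\}$. In Theorem 2 the block length no longer multiplies the complexity of the class.

### 4.2 Stability-based Generalization Bounds

An algorithm $A$ is *$\epsilon$-uniformly stable* for a loss $\ell$ if replacing one of the $N$ examples changes $\mathbb E_A\ell(A(S),z)$ by at most $\epsilon$, for every $z$.

**Theorem 3.** *Let $A$ be $\epsilon$-uniformly stable for a loss with values in $[0,M]$. For every $\beta$-corpus and every $a\in\{1,\dots,J\}$,*
$$\big|\mathbb E[R(A(S))-R_S(A(S))]\big|\le12\,\epsilon B(a)+3M\beta(a).$$
*For $a=J$ the last term is absent and the loss need only be integrable.*

We apply this to regularized risk minimization. We use $\bar L_\rho$, with risks $\bar R$ and $\bar R_S$, because the cap in $L_\rho$ destroys convexity.

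**Corollary 3.** *Let $w_S$ minimize $\bar R_S(w)+\frac\alpha2\|w\|_2^2$, where $\alpha=\frac{20\kappa}{\rho\Lambda}\sqrt{B(J)/N}$. Then*
$$\mathbb E\bar R(w_S)-\inf_{\|w\|_2\le\Lambda}\bar R(w)\le\frac{20\kappa\Lambda}{\rho}\sqrt{\frac{\sum_t\beta(t)}{mJ}}.$$

This bound does not depend on the number of labels.

### 4.3 Applications

**Example 1 (Algebraic mixing).** Let $\beta(t)=(1+t)^{-\gamma}$ for $t<J$, and let $D\le N$. For $\lambda\ge1$, the function $B(\lambda)$ is of order $1$, $\log(1+\min\{\lambda,J\})$ or $\min\{\lambda,J\}^{1-\gamma}$, according as $\gamma>1$, $\gamma=1$ or $\gamma<1$. This gives the following rates, up to constants depending on $\gamma$.

| Bound | Rate |
|---|---|
| Mustafa et al. (2021) | $\min\{\sqrt D\,N^{-\gamma/(2\gamma+2)},\ \sqrt{D/m}\}$ |
| Berbee's coupling | $\min\{(D/N)^{\gamma/(2\gamma+1)},\ \sqrt{D/m}\}$ |
| $\varepsilon_\beta(D)$, $\gamma>1$ | $\sqrt{D/N}$ |
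| $\varepsilon_\beta(D)$, $\gamma=1$ | $\sqrt{(D/N)\log(1+\min\{J,N/D\})}$ |
| $\varepsilon_\beta(D)$, $\gamma<1$ | $\min\{(D/N)^{\gamma/(\gamma+1)},\ \sqrt{D/(mJ^\gamma)}\}$ |

In a large corpus, a document is therefore worth $J$, $J/\log J$ or $J^\gamma$ independent examples. The two earlier bounds count it as one.

**Example 2 (Nonparametric classes).** Keep this profile and take $m=1$. Suppose that $n$ unit weights have $r\asymp n^{1-\nu}$, where $0<\nu<1/2$ and $\nu\ne\gamma/(1+\gamma)$. Then
$$\mathfrak R_\beta(\mathcal G)\asymp N^{-\min\{\nu,\ \gamma/(1+\gamma)\}}.$$
Indeed, at most $Na^{-1-\gamma}$ entries of an admissible vector lie in $[a,2a)$. Hence $r(u)\lesssim\sum_aa(Na^{-1-\gamma})^{1-\nu}$, summed over dyadic $a\le N^{1/(1+\gamma)}$. This geometric sum is dominated by an end term. The end terms are attained by $N$ unit weights and by the single weight $\lfloor N^{1/(1+\gamma)}\rfloor$. So sufficiently rich classes keep their i.i.d. rate under non-summable mixing. Deb and Mukherjee (2024) found this effect under bracketing assumptions.

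**Example 3 (Vector means).** Let the examples lie in the unit ball of a separable Banach space with type 2 constant $T$, and let $\mathcal G$ be a norming set of functionals. Integrating (2) gives $\sum u_i^2\le NB(J)$. Therefore (3) yields
$$\mathbb E\Big\|\sum_s(z_s-\mathbb Ez_s)\Big\|\le CT\sqrt{N\textstyle\sum_t\beta(t)}.$$
Martingale methods give inequalities of this kind in smooth spaces (Dedecker and Merlevède, 2015). Here no smoothness is needed.

## 5 Minimax Rates for Weakly Dependent Sequences

Theorem 1 concerns uniform convergence. We now show that no algorithm can improve on $\varepsilon_\beta(D)$.

**Theorem 4.** *Let $\mathcal H$ be a class of binary classifiers with VC dimension $D\ge1$, and let $R$ be the zero-one risk. For all $m,J$ and every profile $\beta$,*
$$\frac{\varepsilon_\beta(D)}{128}\ \le\ \inf_A\sup_{\beta\text{-corpora}}\Big(\mathbb ER(A(S))-\inf_{h\in\mathcal H}R(h)\Big)\ \le\ C\varepsilon_\beta(D).$$
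*The infimum includes randomized and improper algorithms. Empirical risk minimization attains the upper bound without knowing $\beta$.*

**Remark 2.** The lower bound also applies to SOP. Take one binary output, inputs $x_1,\dots,x_D$, and $|F|$ identical factors $\Psi_f(x_j,y)=y\Psi^*e_j$, so that $\kappa=|F|\Psi^*$. The vectors $w\in\{\pm\rho/(2\kappa)\}^D$ realize every labeling, and their loss $L_\rho$ equals the zero-one loss. They satisfy $\|w\|_2\le\Lambda$ when $D\le(2\Psi^*\Lambda|F|/\rho)^2$. Thus Corollary 2 is optimal for $p=2$, apart from the logarithms inherited from the i.i.d. bound.

## 6 Conclusion

We have shown that $\beta$-mixing harms uniform convergence as much as repeating examples does, and no more. This identifies the effective size of a corpus of documents and gives the minimax rate for VC classes. Under summable mixing, both the complexity-based and the stability-based bounds for SOP hold at the full sample size.

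Our characterization uses worst-case Rademacher averages. It remains open whether it has a localized, distribution-dependent form that yields optimal fast rates. We have also not determined the optimal dependence on $\delta$ in Theorem 2.

---

# Supplementary Material

## A Weighted Rademacher Averages

By monotone convergence it suffices to treat finite classes. Identify $z$ with $(g(z))_{g\in\mathcal G}\in\mathbb R^{\mathcal G}$, equipped with the maximum norm. Let $K$ be the closed convex hull of the differences $z-z'$. Then $K$ is symmetric, and
$$r(u)=\sup_{x_i\in K}\mathbb E\Big\|\sum_i\sigma_iu_ix_i\Big\|.$$
The function $r$ is convex, homogeneous and invariant under permutations. By the contraction principle it is nondecreasing in each weight. Write $r^*=N\mathfrak R_\beta(\mathcal G)$.

We will use the following *merging* property. Suppose $u'$ splits into groups, one for each $i$, and the squares in group $i$ sum to at least $u_i^2$. Then
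$$r(u)\le\sqrt2\,r(u').\tag{A.1}$$
To see this, assign the vector $x_i$ to every member of group $i$. The total coefficients of the $x_i$ are independent and symmetric. By Khintchine's inequality their mean absolute values are at least $u_i/\sqrt2$. Now condition on their signs and apply Jensen's inequality and contraction.

Let $\psi_\lambda(x)=\min\{x^2,\lambda x\}$. We have $\psi_\lambda(sx)\le\max\{s,s^2\}\psi_\lambda(x)$. Also $\sqrt{\psi_\lambda}$ is concave and vanishes at zero, so it is subadditive.

**Lemma A.1.** *If $\sum_i\psi_\lambda(u_i)\le NB(\lambda)$ for all $\lambda>0$, then $r(u)\le18r^*$.*

*Proof.* Replace $u$ by $u/4$, so that the hypothesis holds with $NB(\lambda)/4$. It suffices to show $r(u)\le(3+\sqrt2)r^*$.

For $h>0$, let $\tau(h)$ be the number of integers $t\ge0$ with $N\beta(t)\ge h$. This function is nonincreasing, at least one on $(0,N]$, and zero beyond $N$. Put $T(h)=\int_h^\infty\tau$. By Fubini's theorem,
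$$NB(\lambda)=\int_0^\infty\min\{\tau,\lambda\}\le\lambda h+T(h).\tag{A.2}$$

Call an interval $(h-x,h]\subset(0,\infty)$ *good* if $x\le\tau(h)$. A good interval longer than $t$ lies in $(0,N\beta(t)]$. Hence the lengths of disjoint good intervals satisfy (2).

Order the weights as $u_1\ge u_2\ge\dots>0$ and put $H_i=u_1+\dots+u_i$. Let $I_1=\{i:u_i\le\tau(H_i)\}$, and let $I_2$ be its complement.

*Weights in $I_1$.* These are lengths of disjoint good intervals, so they satisfy (2). Rounding down those that are at least one gives an admissible vector, so they contribute at most $2r^*$. The others lie in $[0,1]$ and sum to at most $N$. They form a convex combination of $0/1$ vectors with at most $N$ ones, and contribute at most $r^*$.

*Weights in $I_2$.* The hypothesis and (A.2), with $\lambda=u_i$ and $h=H_i$, give
$$u_iH_i+\sum_{j>i}u_j^2\le\tfrac14\big(u_iH_i+T(H_i)\big).$$
Hence $T(H_i)\ge3\sum_{j\ge i}u_j^2$. For $i\in I_2$ we can therefore choose $s_i\ge H_i$ with
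$$T(s_i)=3\sum_{j\in I_2,\,j\ge i}u_j^2.$$
Let $s_i'$ be the next such point, or $N$ for the last one. The intervals $(s_i,s_i']$ are disjoint. On $[s_i,s_i']$ we have $\tau<u_i$, and the integral of $\tau$ is $3u_i^2$.

Cut $(s_i,s_i']$ into good intervals from the right. Start at $h_0=s_i'$, and set $x_k=\tau(h_{k-1})$ and $h_k=h_{k-1}-x_k$ for as long as $h_k\ge s_i$. The integral of $\tau$ over the $k$-th interval is at most $x_kx_{k+1}\le x_{k+1}^2$. Its integrals over the last interval and over the uncovered remainder are each at most $u_i^2$. The intervals obtained therefore satisfy $\sum_kx_k^2\ge u_i^2$.

Taken over all $i\in I_2$, these integer lengths form an admissible vector. By (A.1), the weights in $I_2$ contribute at most $\sqrt2r^*$. ∎

**Lemma A.2.** *Let $W_i\ge0$ be finitely many independent random weights. If $\sum_i\mathbb E\psi_\lambda(W_i)\le\zeta NB(\lambda)$ for all $\lambda>0$, then $\mathbb Er(W)\le C(\zeta+\sqrt\zeta)r^*$.*

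*Proof.* Dividing the weights by $\max\{\zeta,\sqrt\zeta\}$, we may assume $\zeta=1$. Let $\lambda_0>0$ solve $\lambda_0^2=NB(\lambda_0)$. Since $B$ is nondecreasing and concave, the single weight $\lambda_0$ satisfies the hypothesis of Lemma A.1. By the triangle inequality, any weights with total $s$ thus contribute at most $18r^*s/\lambda_0$.

The weights exceeding $\lambda_0$ have expected total at most $NB(\lambda_0)/\lambda_0=\lambda_0$.

For $x\in\{\lambda_0,\lambda_0/2,\dots\}$, let $n_x$ count the weights in $(x/2,x]$, and put $\mu_x=\mathbb En_x$. Keep at most $\lfloor2\mu_x\rfloor$ of them. If $\mu_x>0$, the expected number discarded is at most
$$1+\mathbb E(n_x-2\mu_x)_+\le1+\frac{\operatorname{Var}n_x}{4\mu_x}\le\frac54.$$
So the discarded weights have expected total at most $5\lambda_0/2$.

Up to a permutation, the kept weights are dominated by the deterministic vector $u$ with $\lfloor2\mu_x\rfloor$ entries equal to $x$. It satisfies $\sum\psi_\lambda(u_i)\le8NB(\lambda)$, so Lemma A.1 applies to $u/8$. ∎

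## B Proof of the Upper Bound in Theorem 1

### B.1 Decoupling on a Tree

For bounded random vectors, write $U\preceq V$ if $\mathbb E\Phi(U)\le\mathbb E\Phi(V)$ for every convex $\Phi$. This order is preserved under independent sums.

**Lemma B.1.** *Let $X,Y$ be bounded centered random vectors, with arbitrary dependence, and let $\pi=\mathbb P(X\ne0)$. Let $V$ have the law of $Y+X$ given $X\ne0$, and let $Y'$ have the law of $Y$. Independently of $Y$, let*
$$\xi=\begin{cases}0&\text{with probability }1-\pi,\\4\sigma V&\text{with probability }\pi/2,\\4\sigma Y'&\text{with probability }\pi/2.\end{cases}$$
*Then $Y+X\preceq Y+\xi$.*

*Proof.* Both sides are centered. After subtracting an affine function, we may assume $\Phi\ge0=\Phi(0)$, so that $\Phi(4x)\ge4\Phi(x)$. Nonnegativity gives
$$\mathbb E\Phi(Y+X)\le\mathbb E\Phi(Y)+\pi\,\mathbb E\Phi(V).$$
By Jensen's inequality in $Y$,
$$\mathbb E\Phi(Y+4\sigma V)\ge\mathbb E\Phi(4\sigma V)\ge2\,\mathbb E\Phi(V),$$
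and the same holds with $Y'$ in place of $V$. Hence
$$\mathbb E\Phi(Y+\xi)\ge(1-\pi)\mathbb E\Phi(Y)+\pi\,\mathbb E\Phi(V)+\pi\,\mathbb E\Phi(Y).\qquad∎$$

Let $1=a_0<a_1<\dots<a_L=n$ be powers of two. The nodes of level $j$ are the consecutive intervals of length $a_j$ that partition $\{1,\dots,n\}$. They form a tree under inclusion.

Give each node an independent random seed. A random variable is *local to $v$* if it depends only on the seeds of $v$ and its descendants. Variables local to disjoint nodes are independent.

**Lemma B.2.** *Suppose each node $v$ of level $j\ge1$ carries a centered vector $X_v\in\theta a_jK$, local to $v$, with $\mathbb P(X_v\ne0)\le q_j$. Let $Q=1+\sum_jq_j$, and assume that*
$$P(\lambda):=n\theta\sum_jq_j\min\{\theta a_j,\lambda\}\le\zeta NB(\lambda)\qquad\text{for all }\lambda>0.$$
*Then $\mathbb E\|\sum_vX_v\|\le CQ(\zeta+\sqrt\zeta)r^*$.*

*Proof.* At each node $v$, apply Lemma B.1 with $X=X_v$ and with $Y$ the sum over the proper descendants of $v$. The sums over the subtrees of different children are independent. Induction on the level therefore gives
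$$\sum_vX_v\preceq\sum_v\xi_v,$$
where the $\xi_v$ are independent and carry independent signs.

Fix $v$ of level $j$. For $1\le i\le j$, let $n_{v,i}$ count the nodes $v'\subseteq v$ of level $i$ with $X_{v'}\ne0$. Both $Y$ and $Y+X_v$ lie in $M_vK$, where
$$M_v=\theta\sum_ia_in_{v,i}.$$
Consequently $\mathbb E\|\sum X_v\|\le\mathbb Er(W)$ for independent weights $W_v$ with the following law. Put $\pi_v=\mathbb P(X_v\ne0)$. With probability $\pi_v/2$, the weight is a copy of $4M_v$ conditioned on $X_v\ne0$. With probability $\pi_v/2$, it is an unconditioned copy. Otherwise it is zero.

It remains to control $M_v$. The count $n_{v,i}$ is a sum of independent indicators, with mean at most $\mu=q_ia_j/a_i$. Hence $\mathbb E2^{n_{v,i}}\le e^\mu$. Let
$$\eta_{v,i}=\big(n_{v,i}-2\mu-2(j-i)\big)_+.$$
We have $x+x^2\le2\cdot2^x$ for $x\ge0$, and $n_{v,i}\ge1$ whenever $\eta_{v,i}>0$. Therefore
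$$\mathbb E(\eta_{v,i}+\eta_{v,i}^2)\le4\cdot4^{-\mu-(j-i)}\,\mathbb E(2^{n_{v,i}}-1)\le4\mu\,4^{-(j-i)}.\tag{B.1}$$
Since $a_i\le2^{i-j}a_j$, we also have
$$M_v\le4Q\theta a_j+G_v,\qquad G_v=\theta\sum_ia_i\eta_{v,i}.$$
Subadditivity of $\sqrt{\psi_\lambda}$, the Cauchy–Schwarz inequality and (B.1) give
$$\mathbb E\psi_\lambda(G_v)\le2\sum_{i\le j}2^{j-i}\,\mathbb E\psi_\lambda(\theta a_i\eta_{v,i})\le8\sum_{i\le j}2^{i-j}\,\frac{q_ia_j}{a_i}\,\psi_\lambda(\theta a_i).$$

There are $n/a_j$ nodes of level $j$, and $P(\lambda)=\sum_i(n/a_i)q_i\psi_\lambda(\theta a_i)$. Summing over all nodes gives $\sum_v\mathbb E\psi_\lambda(G_v)\le16P(\lambda)$. From the law of $W_v$,
$$\mathbb E\psi_\lambda\Big(\frac{W_v}{16Q}\Big)\le2q_j\psi_\lambda(\theta a_j)+2\,\mathbb E\psi_\lambda(G_v).$$
The sum of these bounds over $v$ is at most $34P(\lambda)$. Lemma A.2 completes the proof. ∎

### B.2 A Hierarchy of Documents

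We use the following maximal coupling theorem.

**Lemma B.3** (Goldstein, 1979; see Rio, 2017, Chapter 5). *Let $U$ and $V=(V_1,\dots,V_a)$ take values in Polish spaces. There is a function $V^*$ of $U$, $V$ and an independent uniform variable such that $V^*$ has the law of $V$, is independent of $U$, and satisfies*
$$\mathbb P(V_s^*\ne V_s\text{ for some }s\ge t)=b\big(U,(V_s)_{s\ge t}\big)\qquad\text{for every }t.$$

*Proof of (3).* Pad the sequence with constants to a length $n\in[N,2N)$ that is a power of two.

**Step 1: the levels.** Put $\bar\beta(\lambda)=B(\lambda)/\lambda$. This function is nonincreasing, dominates $\beta$, and equals one at $\lambda=1$. Set $a_0=1$. Let $a_j$ be the least power of two in $(a_{j-1},n]$ with $\bar\beta(a_j)\le\bar\beta(a_{j-1})/2$, or $n$ if there is none. Stop at $a_L=n$. Then
$$\bar\beta(a_j)\le\tfrac12\bar\beta(a_{j-1})\quad(j<L),\qquad\bar\beta(a_j/2)\ge\tfrac12\bar\beta(a_{j-1})\quad(j\le L).\tag{B.2}$$

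**Step 2: the coupling.** Fix an internal node $v$. Apply Lemma B.3 to each child in turn, with $U$ the part of $(z_s)_{s\in v}$ preceding that child and with a fresh uniform variable. Each new copy is independent of $U$ and of the earlier uniform variables, hence of the earlier copies.

This couples the true law on $v$ with the product of the true laws on its children. Say that a position has *rank* $t$ if it is the $t$-th position of its child. At such a position, the two coupled sequences differ with probability at most $\beta(t)$.

Now assemble these couplings from the bottom up. Draw the leaves $z_s^0$ independently, with the true marginals. Given the outputs of the children of $v$, use the seed of $v$ to draw its output from the conditional law of the coupling. By induction, each output is local to its node and has the true law. We may take the output of the root as our sequence.

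Let $\Delta_{v,s}$ be the change that node $v$ makes at position $s$. It lies in $K$ and is local to $v$. It is centered, because the old and the new value have the same law. Telescoping gives
$$\sum_s(z_s-\mathbb Ez_s)=\sum_s(z_s^0-\mathbb Ez_s^0)+\sum_v\sum_{s\in v}\Delta_{v,s}.$$
By symmetrization, the first sum on the right has expected norm at most $r^*$, since $N$ unit weights are admissible.

We split the second sum into families. A family chooses a set $I_v\subseteq v$ at each node. Draw $s_v$ uniformly from $I_v$, using fresh randomness attached to $v$, and put $X_v=|I_v|\Delta_{v,s_v}$. Set $X_v=0$ if $I_v$ is empty. By Jensen's inequality,
$$\mathbb E\Big\|\sum_v\sum_{s\in I_v}\Delta_{v,s}\Big\|\le\mathbb E\Big\|\sum_vX_v\Big\|.$$
We bound the right side by Lemma B.2, with $q_j=0$ at unused levels. Call level $j$ *long* if $a_j\ge8a_{j-1}$, and *short* otherwise.

**Step 3: the long levels.** These form one family, with $I_v=v$. We may take $\theta=1$ and $q_j=\bar\beta(a_{j-1})$. By (B.2) we have $Q\le3$, and at each long level
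$$q_j\le2\bar\beta(a_j/2),\qquad B(a_j/2)\ge2B(a_{j-1}).$$
So $q_ja_j\le4B(a_j/2)$, and $B(a_j/2)$ at least doubles from one long level to the next. The levels with $a_j/2\le\lambda$ therefore contribute at most $8B(\lambda)$ to $\sum q_j\min\{a_j,\lambda\}$.

On the remaining levels, $q_j$ starts at most at $2\bar\beta(\lambda)$ and at least halves each time. These levels contribute at most $4B(\lambda)$. Lemma B.2 applies with $\zeta=24$, so this family contributes at most $Cr^*$.

**Step 4: the short levels.** For $k\ge0$ put $c_j=2^{-k-1}a_{j-1}$. At each short level, family $k$ takes the positions with rank in $(c_j,2c_j]$. These families exhaust the remaining terms.

We may take $\theta=2^{-k}$ and $q_j=\beta(c_j)$. Then
$$\theta a_j\le8c_j,\qquad q_j\le\bar\beta(c_j)\le2^{k+1}\bar\beta(a_{j-1}).\tag{B.3}$$
Since $\sum_{i\ge0}\min\{1,2^{k+1-i}\}=k+3$, relations (B.2) and (B.3) give $Q\le k+4$.

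The intervals $(c_j/2,c_j]$ are disjoint, so
$$\sum_{j:\,c_j\le\lambda}q_j\theta a_j\le16\sum_{j:\,c_j\le\lambda}\int_{c_j/2}^{c_j}\beta\le16B(\lambda).$$
Let $j_0$ be the first level with $c_{j_0}>\lambda$, if there is one. For $j\ge j_0$, relations (B.2) and (B.3) give
$$q_j\le\bar\beta(\lambda)\min\{1,2^{k+1-(j-j_0)}\}.$$
Hence $\lambda\sum_{j\ge j_0}q_j\le(k+3)B(\lambda)$.

Lemma B.2 thus applies with $\zeta_k=2^{1-k}(k+19)$. The series $\sum_k(k+4)(\zeta_k+\sqrt{\zeta_k})$ converges, so the short levels contribute at most $Cr^*$. ∎

## C Proofs of the Lower Bounds

Both lower bounds use the same process. There are finitely many types $i$. Each has an integer length $t_i\le J$, a rate $\pi_i$ and a distribution of marks. We assume
$$\sum_{i:\,t_i>t}t_i\pi_i\le\beta(t)/2\qquad\text{for all }t\ge0.\tag{C.1}$$

Independently for each type $i$ and each $s\in\mathbb Z$, the slot $(i,s)$ is occupied with probability $\pi_i$. An occupied slot is a *run*. It covers the positions $s,\dots,s+t_i-1$ and carries one independent mark. If exactly one run covers a position, the example there is its mark. Otherwise the example is drawn independently from a default law.

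This process is stationary. The past up to $s$ and the future from $s+t$ share only the slots that cover both $s$ and $s+t$. By (C.1), one of these is occupied with probability at most $\beta(t)/2$. Resampling them gives a copy of the future that is independent of the past. It differs from the original with probability at most $\beta(t)$.

Hence $m$ independent stretches of length $J$ form a $\beta$-corpus. Note that a given position is covered with probability at most $1/2$, and that at most $2N$ slots of each type meet the corpus.

*Proof of the lower bound in Theorem 1.* Fix an admissible $u$ and points $z_i,z_i'$. Take $t_i=u_i$ and $\pi_i=1/(2N)$, with marks uniform on $\{z_i,z_i'\}$ and a constant default.

Condition on the occupied slots. The centered sum over the corpus is then a fixed vector plus
$$\frac12\sum_{\text{runs }c}\sigma_c\,\ell_c\,(z_{i(c)}-z'_{i(c)}).$$
Here $i(c)$ is the type of the run $c$, and $\ell_c$ counts the positions of the corpus covered by $c$ alone. This sum is symmetric, so removing the fixed vector cannot increase the expected norm. Deleting terms cannot increase it either.

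Let $U_i=\ell_c$ if $c$ is the only run of type $i$ that meets the corpus. Let $U_i=0$ if there is no unique such run. Summing over the $N$ positions and the $u_i$ slots covering each,
$$\mathbb EU_i\ge Nu_i\cdot\frac1{2N}\cdot\Big(1-\frac1{2N}\Big)^{2N-1}\cdot\frac12\ge\frac{u_i}{4e}.$$
Jensen's inequality and the contraction principle now give
$$N\,\mathbb E\operatorname{Dev}(\mathcal G)\ge\frac12\,\mathbb E\Big\|\sum_i\sigma_iU_i(z_i-z_i')\Big\|\ge\frac1{8e}\,\mathbb E\Big\|\sum_i\sigma_iu_i(z_i-z_i')\Big\|.$$
Take the supremum over $u$ and the points. ∎

*Proof of Theorem 4.* The Rademacher complexity of the loss class on $n$ points is at most $C\sqrt{D/n}$, by the covering bound of Dudley (1978) and chaining. The excess risk of empirical risk minimization is at most $2\operatorname{Dev}$. The upper bound follows from Theorem 1, Corollary 1 and $\varepsilon_\beta(CD)\le C\varepsilon_\beta(D)$.

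For the lower bound, let $\lambda>0$ solve $\lambda^2D=NB(\lambda)$. Then $\varepsilon_\beta(D)\le2\bar\beta(\lambda)$. Let $x_1,\dots,x_D$ be shattered, and let $\vartheta\in\{\pm1\}^D$ be uniform. Use one type for each length $t\le J$, with rate
$$\pi_t=\frac{\beta(t-1)-\beta(t)}{2t}.$$
Condition (C.1) holds, and $\sum_tt\pi_t\min\{t,\lambda\}=B(\lambda)/2$.

A mark of type $t$ is a pair $(x_j,y)$, where $j$ is uniform and $y\in\{\pm1\}$ has conditional mean $\vartheta_j\eta_t$. We set $\eta_t=\frac14\min\{1,t/\lambda\}$. The default law is uniform on the $2D$ pairs.

In the stationary law the input is uniform and $\mathbb E[y\mid x_j]=\vartheta_j\Gamma$, where
$$\Gamma\ge\frac12\sum_tt\pi_t\eta_t=\frac{\bar\beta(\lambda)}{16}.$$
The excess risk of a classifier equals $\Gamma$ times the fraction of the signs $\vartheta_j$ that it gets wrong.

Reveal to the learner all runs meeting the corpus, their marks and all default draws. Flipping one $\vartheta_j$ changes the law of this information by a Kullback–Leibler divergence of at most
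$$\sum_t\frac{2N\pi_t}{D}\cdot4\eta_t^2\le\frac{N}{2D\lambda^2}\sum_tt\pi_t\min\{t,\lambda\}=\frac14.$$
By Pinsker's inequality the total variation distance is less than $1/2$. Every learner thus gets each sign wrong with probability at least $1/4$. For some $\vartheta$, its expected excess risk is at least $\bar\beta(\lambda)/64\ge\varepsilon_\beta(D)/128$. ∎

## D Proofs of the Remaining Generalization Bounds

*Proof of Corollary 1.* Let $X_g=\sum_{i\le n}\sigma_i(g(z_i)-g(z_i'))$, and fix $g_0\in\mathcal G$. We have
$$\sup_g|X_g|\le|X_{g_0}|+\sup_g(X_g-X_{g_0})+\sup_g(X_{g_0}-X_g).$$
Taking expectations, $n\le N^2$ unit weights have $r\le\sqrt n+4\sqrt{Dn}\le5\sqrt{Dn}$.

An admissible $u$ has $\sum u_i^2\le N^2$. Replacing each $u_i$ by $u_i^2$ unit weights, (A.1) gives $r(u)\le8\sqrt D\|u\|_2$. Also $r(u)\le\|u\|_1$. Use the first bound for the weights up to $\lambda$ and the second for the rest:
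$$r(u)\le4\lambda D+\frac4\lambda\sum_{u_i\le\lambda}u_i^2+\sum_{u_i>\lambda}u_i\le4\lambda D+\frac4\lambda\sum_i\psi_\lambda(u_i).$$
Integrating (2) over $[0,\lambda]$ gives $\sum_i\psi_\lambda(u_i)\le NB(\lambda)$. Now optimize over $\lambda$. ∎

*Proof of Theorem 2.* We use Talagrand's inequality in the form of Klein and Rio (2005). Let $Z$ be the supremum of the absolute values of a countable family of sums of independent centered terms. Suppose each term is bounded by $a$ and each sum has variance at most $V$. Then, with probability at least $1-e^{-x}$,
$$Z\le2\,\mathbb EZ+\sqrt{2Vx}+Cax.$$

Cut each document into blocks of length $a$, the last possibly shorter. Replace the odd-numbered blocks by independent copies, and separately do the same for the even-numbered blocks. Each block after the second in its document costs at most $\beta(a)$ in total variation, as in Yu (1994). The total cost is at most $N\beta(a)/a$.

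Each of the two new sequences has profile $\beta$ and length at most $N$. By (3), each satisfies $\mathbb EZ\le CN\mathfrak R_\beta(\mathcal G)$. Within a block, $|\operatorname{Cov}(g(z_s),g(z_t))|\le\beta(|s-t|)$, so we may take $V=2NB(a)$. Apply the inequality to both sequences of block sums with $x=\log(2/\delta)$, add the results, and divide by $N$. ∎

*Proof of Theorem 3.* Fix a position $s$. For $k\ge0$, form $S^k$ by replacing with a fixed point all examples of the same document at distance less than $k$ from $s$. Let $g_k(z)=\mathbb E_A\ell(A(S^k),z)$. For a random function $g$, put
$$\Gamma(g)=\mathbb Eg(z')-\mathbb Eg(z_s),$$
where $z'$ is an independent copy of $z_s$.

For $k\ge1$, let $U$ and $V$ be the parts of the document retained before and after $s$. The triangle inequality for total variation gives
$$b\big(z_s,(U,V)\big)\le b\big(U,(z_s,V)\big)+b(z_s,V)+b(U,V)\le3\beta(k).$$
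Suppose $g$ is determined by $S^k$ and takes values in a fixed interval of length $\omega$. Since the other documents are independent, $|\Gamma(g)|\le3\omega\beta(k)$. This also holds trivially for $k=0$.

The difference $g_k-g_{k+1}$ is determined by $S^k$, and by stability it takes values in $[-2\epsilon,2\epsilon]$. Hence
$$|\Gamma(g_0)|\le\sum_{k<a}|\Gamma(g_k-g_{k+1})|+|\Gamma(g_a)|\le12\epsilon B(a)+3M\beta(a).$$
For $a=J$, the sample $S^J$ is independent of $z_s$, so $\Gamma(g_J)=0$. Averaging over $s$ completes the proof. ∎

*Proof of Corollary 3.* The loss $\bar L_\rho$ is convex and $(2\kappa/\rho)$-Lipschitz in $w$. Regularized risk minimization is therefore $\epsilon$-uniformly stable with $\epsilon=16\kappa^2/(N\rho^2\alpha)$ (Bousquet and Elisseeff, 2002; Mustafa et al., 2021, Lemma 3). For $\|w\|_2\le\Lambda$, Theorem 3 with $a=J$ and the definition of $w_S$ give
$$\mathbb E\bar R(w_S)\le\mathbb E\bar R_S(w_S)+12\epsilon B(J)\le\bar R(w)+\frac{\alpha\Lambda^2}2+\frac{192\kappa^2B(J)}{N\rho^2\alpha}.$$
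Substituting the stated value of $\alpha$ proves the claim. ∎
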